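# Exact recovery at the oracle threshold in a stochastic block model with two communities and no known parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study posterior concentration on the true communities in the planted bi-section model with arbitrary class sizes. We give a single prior on the class sizes, the labels and both edge probabilities whose posterior recovers the communities exactly whenever an estimator that is told the sizes and the edge probabilities can. No margin above the threshold is needed, and the smaller class may be a single vertex. We assume only that the edge probabilities keep a distance of order $\log n/n$ from $0$ and $1$. The same posterior identifies Erdős–Rényi graphs. For known edge probabilities we determine the expected posterior mass of the wrong assignments up to a constant factor, at finite graph size. Coverage of credible sets and consistency of posterior odds follow.

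## 1. Communities of unknown sizes in random graphs

In the stochastic block model (Holland, Laskey and Leinhardt, 1983) the vertices of a random graph fall into hidden classes that govern the edge probabilities. The planted bi-section model has two classes, of sizes $m\le n-m$, with edge probability $p$ within and $q$ between classes. *Exact recovery* means finding the classes without error, with probability tending to one. Conditions for it are usually expressed through the Hellinger affinity
$$\rho=\sqrt{pq}+\sqrt{(1-p)(1-q)}.$$

For equal classes, $p=a\log n/n$ and $q=b\log n/n$, the threshold is $(\sqrt a-\sqrt b)^2=2$ (Abbe, Bandeira and Hall, 2016; Mossel, Neeman and Sly, 2016). The latter paper gives a necessary and sufficient condition for general $p,q$: with high probability, every vertex must be classifiable from the labels of the others. Hajek, Wu and Xu (2016) find the first-order threshold for unequal class proportions, and show that the constant $2$ suffices for a semidefinite program that does not know the sizes. With unknown edge probabilities and classes of linear size, first-order thresholds are attained by Abbe and Sandon (2015) and by Liu, Wang and Yue (2026). A related adaptation problem for sparse Gaussian sequences is treated by Butucea et al. (2018).

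Among Bayesian results, van der Pas and van der Vaart (2018) prove consistency of the posterior mode for degrees above $\log^2n$. Zhuo and Gao (2021) prove posterior concentration with unknown $p\asymp q$, for classes of comparable sizes, when $\rho^n\le n^{-1-\epsilon}$. Van Waaij and Kleijn (2021) allow all class sizes but take $p,q$ as known. Their main theorem bounds the expected posterior mass of the wrong assignments, under the uniform prior, by
$$2n\rho^{n/2}\exp(n\rho^{n/2}).\tag{1}$$
This gives the constant $4$ in place of $2$, and their other priors are covered only in the dense phase. Kleijn and van Waaij (2021) suggest that the factor two may be the price of not knowing $m$.

We improve that theorem in two ways.

* **No parameter needs to be known.** One posterior achieves exact recovery *if and only if* an oracle that knows $(m,p,q)$ can (Theorem 4.4). This holds for all $1\le m\le n/2$, for both signs of $p-q$, and from logarithmic degrees to dense graphs. It includes all sequences that first-order thresholds leave undecided. We know of no earlier procedure, Bayesian or otherwise, with this property. The usual uniform prior on $(p,q)$ does not have it.
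* **For known $p,q$, the bound (1) is replaced by matching upper and lower bounds** (Theorem 4.1). They cover all priors of van Waaij and Kleijn at any sparsity, and imply the bound $Cn\rho^{n-1}$. Besides single vertices, they contain a term for isolated edges, which is essential for unequal classes.

Sections 2 and 3 introduce the model and the priors, and Section 4 states the results. Sections 5 and 6 treat credible sets and testing. Proofs are in the appendices.

## 2. The planted bi-section model

Let $\Theta_n$ be the set of unordered partitions $\theta=\{S,T\}$ of $\{1,\dots,n\}$. We take $m=|S|\le|T|$ and allow $S=\emptyset$. The partitions with a given $m$ form $\Theta_{n,m}$. For $\xi=(p,q)\in(0,1)^2$, the edge indicators $X_{ij}$ of the graph $X^n$ are independent under $P_{\theta,\xi}$, with mean $p$ within classes and $q$ between classes. Our object of study is
$$R_n=P_{\theta,\xi}\,\Pi(\Theta_n\setminus\{\theta\}\mid X^n),$$
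where $Pf$ denotes expectation. Our priors are invariant under permutations of the vertices, so $R_n$ depends on $\theta$ only through $m$.

**Definition 2.1.** The posterior *recovers exactly* if $R_n\to0$. A sequence $(m_n,p_n,q_n)$ is *recoverable* if there are estimators $\hat\theta_n$, which may depend on $(m_n,p_n,q_n)$, with
$$\min_{\theta\in\Theta_{n,m_n}}P_{\theta,\xi_n}(\hat\theta_n=\theta)\to1.$$

If $R_n\to0$, the posterior mode shows that the sequence is recoverable.

Two quantities describe the obstacles to recovery. An extra vertex joining $T$ or $S$ would have edge indicators with law
$$F_0=\mathrm{Ber}(p)^{\otimes(n-m)}\otimes\mathrm{Ber}(q)^{\otimes m}\quad\text{or}\quad F_1=\mathrm{Ber}(q)^{\otimes(n-m)}\otimes\mathrm{Ber}(p)^{\otimes m},$$
respectively. Put
$$\psi(\kappa)=\sum_{x\in\{0,1\}^n}F_0(x)\wedge\kappa F_1(x),\qquad \Lambda_n^*=n\,\psi\Big(\frac{m+1}{n}\Big).$$
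Thus $\psi(\kappa)$ is the least weighted error in classifying one vertex, at prior odds $\kappa$, when all other labels are known. For $p+q\le1$, let
$$I_n=m(n-m)\,q\,\{(1-p)(1-q)\}^{n-2},$$
the expected number of isolated edges joining the two classes. For $p+q>1$, define $I_n$ by the same formula with $(1-p,1-q)$ in place of $(p,q)$.

## 3. Priors

Write $\pi(\eta)=w(j)=w(n-j)$ for the prior mass of a partition $\eta$ with class sizes $j$ and $n-j$. Fix $K\ge4$.

* The prior is of *type I* if the ratios of successive terms of $w(j)$, $0\le j\le n$, lie in $[1/K,K]$. We then set $\kappa=1$.
* It is of *type II* if the same holds for $\binom njw(j)$. We then set $\kappa=(m+1)/n$.

The first two examples contain the priors of van Waaij and Kleijn (2021), for suitable $K$.

**Example 3.1.** Independent Bernoulli$(r)$ labels give $w(j)=r^j(1-r)^{n-j}+r^{n-j}(1-r)^j$, which is of type I.

**Example 3.2.** Giving $r$ a beta$(\alpha,\beta)$ prior yields type II, because the beta-binomial masses have successive ratios $\frac{(n-j)(j+\alpha)}{(j+1)(n-j-1+\beta)}$. Taking $m$ uniform, and $\theta$ uniform on $\Theta_{n,m}$, also yields type II.

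**Example 3.3 (the adaptive prior).** Give $m\in\{0,\dots,\lfloor n/2\rfloor\}$ mass proportional to $2^{-m}$, and take $\theta$ uniform on $\Theta_{n,m}$. Independently, draw $(p,q)$ from the law $\nu$ on $(0,1)^2$ with density proportional to
$$g(|p-q|),\qquad g(x)=\frac1{x\log^2(e/x)}.$$
Note that $g\ge e/4$ and $\int_0^zg=1/\log(e/z)$.

Exponentially decaying size priors are borrowed from sparse sequence models (Castillo and van der Vaart, 2012), and a pole at the null value is familiar from shrinkage priors (Carvalho, Polson and Scott, 2010). Here the pole reduces the cost of not knowing $q$, for a very small class, from a power of $n$ to a power of $\log n$.

## 4. Posterior concentration at the parameter

### 4.1. Exact recovery with known edge probabilities

**Theorem 4.1.** *Let $p,q$ be known, let the prior be of type I or II, and let $n\ge4$ and $0\le m\le n/2$. There are $c,C>0$, depending only on $K$, such that for $|p-q|\le1-2/K$,*
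$$c\min\{1,\ n\psi(\kappa)+I_n\}\ \le\ R_n\ \le\ C\{n\psi(\kappa)+I_n\}.\tag{2}$$
*Moreover, for all $p,q\in(0,1)$,*
$$R_n\le Cn\sqrt\kappa\,\rho^{n-1}.\tag{3}$$

The proof is in Appendix C.1. By (3), the condition $(\sqrt a-\sqrt b)^2>2$ suffices for all these priors and all class sizes. Priors of type II lose nothing at all by not knowing $m$.

**Theorem 4.2.** *For any sequence $(m_n,p_n,q_n)$ with $m_n\ge1$, the following are equivalent:*

1. *the sequence is recoverable;*
2. *$\Lambda_n^*+I_n\to0$;*
3. *the posterior of a type II prior, with $p_n,q_n$ known, recovers exactly.*

The proof is in Appendix C.2. For equal classes, $\Lambda_n^*\to0$ is the criterion of Mossel, Neeman and Sly. For unequal classes it is not sufficient.

**Example 4.3.** Let $m=\lfloor\sqrt n\rfloor$, $p=n^{-3}$ and $nq=\log m+\frac12\log\log m$. Testing whether a vertex has a neighbour in $T$ gives $\Lambda_n^*\le n^2p+(m+1)(1-q)^{n-m}\to0$. But $I_n\sim\sqrt{\log m}$, so exact recovery is impossible.

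### 4.2. Exact recovery with unknown edge probabilities

**Theorem 4.4.** *Use the prior of Example 3.3. Suppose that, for some $c_0>0$,*
$$\min\{p_n,\,q_n,\,1-p_n,\,1-q_n\}\ge c_0\frac{\log n}n.\tag{4}$$

*(i) If $1\le m_n\le n/2$, then*
$$R_n\to0\iff(m_n,p_n,q_n)\text{ is recoverable}\iff\Lambda_n^*\to0.$$

*(ii) If $m_n=0$, then $R_n\to0$.*

The proof is in Appendix C.3. The prior does not depend on $c_0$. We make no claim about adaptation outside (4), or about the cost of computing the posterior. The next example shows that the choice of prior matters.

**Example 4.5.** Let $m=1$, $p=\frac12$ and $q=\frac12+\sqrt{\beta\log n/(2n)}$, with $1<\beta<\frac32$. Under $F_1$, Chebyshev's inequality gives $F_1/F_0=n^{\beta+o_P(1)}$. So $\Lambda^*_n\to0$, and the adaptive posterior recovers exactly.

Priors of type I fail even with $p,q$ known, since $n\psi(1)\ge n\rho^{2n}/2=n^{1-\beta/2+o(1)}$ by Lemma B.1.

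A type II prior combined with the uniform prior on $(p,q)$ fails too. Let $\theta_0$ be the partition with an empty class. By Stirling's formula, the integrated likelihood of $\theta$ is $O_P(n^{-3/2})P_{\theta,\xi}(X^n)$, and with high probability that of $\theta_0$ is at least $cn^{-1}P_{\theta_0,\xi}(X^n)$. Since $\pi(\theta)/\pi(\theta_0)=O(1/n)$, the posterior odds of $\theta$ against $\theta_0$ are at most $n^{\beta-3/2+o_P(1)}\to0$.

## 5. Uncertainty quantification

Let $\mathcal C_n\subset\Theta_n$ be a credible set of level $1-\alpha_n$. If it misses $\theta$, the wrong assignments carry posterior mass at least $1-\alpha_n$. Markov's inequality therefore gives
$$P_{\theta,\xi}(\theta\notin\mathcal C_n)\le R_n/(1-\alpha_n),$$
as in van Waaij and Kleijn (2021).

**Corollary 5.1.** *In the setting of (2), $\mathcal C_n$ has coverage at least $1-C\{n\psi(\kappa)+I_n\}/(1-\alpha_n)$. Under the adaptive prior and (4), if $\limsup\alpha_n<1$, its coverage tends to one along every recoverable sequence.*

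## 6. Hypothesis testing with posterior odds

Let $O_n=\Pi(\Theta_n\setminus\Theta_{n,0}\mid X^n)/\Pi(\Theta_{n,0}\mid X^n)$ be the posterior odds against the Erdős–Rényi model. Theorem 4.4 gives a test in which both hypotheses have unknown edge probabilities.

**Corollary 6.1.** *Under the adaptive prior and (4), $O_n\to0$ in probability if $m_n=0$. Along every recoverable sequence with $m_n\ge1$, $O_n\to\infty$ in probability.*

## Appendix A. Definitions and conventions

The true parameters are $\theta=\{S,T\}$ and $\xi$, and $P=P_{\theta,\xi}$. We drop the index $n$ where possible, and constants $c,C>0$ may change from line to line. Passing to the complementary graph if necessary, we assume $p+q\le1$.

Let $d(x,y)^2=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2$. Balls in this metric are intervals, and $d(x,y)^2$ is bounded by both $2|x-y|$ and $(x-y)^2/\{y(1-y)\}$. Put
$$h=-\log\rho,\qquad H=nh,\qquad D=n\,d(p,q)^2.$$

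For a vertex set $A$, let $\theta^A$ be obtained by moving every vertex of $A$ to the other class. We always write
$$a=|A\cap T|,\qquad b=|A\cap S|,\qquad k=a+b.$$
Let $\sigma_i=1$ on $T$ and $\sigma_i=-1$ on $S$. Set $Y_{ii}=0$ and
$$Y_{ij}=\sigma_i\sigma_j\log\frac{q^{X_{ij}}(1-q)^{1-X_{ij}}}{p^{X_{ij}}(1-p)^{1-X_{ij}}},\qquad L_i(B)=\sum_{j\in B}Y_{ij},\qquad L_i=\sum_{j=1}^nY_{ij}.$$
The log-likelihood ratio of $(\theta^A,\xi)$ against $(\theta,\xi)$ is $L(A)=\sum_{i\in A}L_i(A^c)$.

Besides the Bernstein, Hoeffding and Berry–Esseen inequalities, we use three standard facts.

* *Chernoff's bound.* If $\hat x$ is the mean of $N$ independent Bernoulli$(x)$ variables, then
$$\Pr(d(\hat x,x)\ge t)\le2e^{-Nt^2}.\tag{5}$$
* *Finner's (1992) inequality.* If $f_i\ge0$ are functions of independent variables, and each variable enters at most two of them, then $P\prod f_i\le\prod(Pf_i^2)^{1/2}$. So if $Z_i\in[0,1]$ depends only on the pairs containing $i$, then
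$$P\prod_i(1-Z_i)\le\exp\Big(-\frac12\sum_iPZ_i\Big).\tag{6}$$
* *Harris's (1960) inequality.* Increasing events of independent variables are positively correlated.

## Appendix B. Existence of suitable tests

The first lemma localises a classical inequality (Le Cam, 1986). Note that $Q=\sqrt{F_0F_1}/\rho^n$ is the law of $n$ independent Bernoulli variables with parameter $s=\sqrt{pq}/\rho$.

**Lemma B.1.** *For $0<\kappa\le1$ and non-empty $E\subset\{0,1\}^n$,*
$$\psi(\kappa)\ge\frac{\kappa e^{-2H}Q(E)^2}{F_0(E)+\kappa F_1(E)}.\tag{7}$$
*Also $\frac12\kappa e^{-2H}\le\psi(\kappa)\le\sqrt\kappa e^{-H}$. If $\psi'$ is defined like $\psi$ after deleting $l$ coordinates, then*
$$\psi(\kappa)\le\psi'(\kappa)\le2e^{2hl}\psi(\kappa).\tag{8}$$

*Proof.* Apply Cauchy–Schwarz on $E$ to $\sqrt{xy}=\sqrt{x\wedge y}\sqrt{x\vee y}$ to get (7). The next bounds follow from $E=\{0,1\}^n$ and from $x\wedge y\le\sqrt{xy}$. The first inequality in (8) holds because a sum of minima is at most the minimum of the sums. For the second, use $xx'\wedge yy'\ge(x\wedge y)(x'\wedge y')$ and apply the lower bound, with $\kappa=1$, to the deleted coordinates. ∎

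**Lemma B.2.** *Let $n\ge8$, $m\ge1$, $A\ne\emptyset$ and $a\le|T|/2$. There is an event $G_A$ with*
$$P(G_A^c)\le4e^{-cD(k\wedge m)},\qquad\sup_{\xi'}P_{\theta^A,\xi'}(G_A)\le2e^{-cD(k\wedge m)}.$$

*Proof.* Put $r=k\wedge m$ and $T'=T\setminus A$, so $|T'|\ge n/4$. We choose two families of pairs. If $b\ge r/2$, take the pairs inside $T'$, and $T'\times(A\cap S)$. Otherwise $a$ and $m-b$ exceed $r/2$, and we take $T'\times(A\cap T)$ and $T'\times(S\setminus A)$.

Each family has at least $cnr$ pairs. Their edge probabilities are $p$ and $q$ under $P$, and are equal to each other under $P_{\theta^A,\xi'}$. Let $G_A$ be the event that the two edge frequencies are within $d$-distance $d(p,q)/4$ of $p$ and $q$, respectively. Any common value is at distance at least $d(p,q)/2$ from $p$ or from $q$. Both claims now follow from (5). ∎

Call $\mathcal V\subset\Theta_n$ *negligible* if $P\Pi(\mathcal V\mid X^n)\to0$. For an event $G$, put
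$$\mathcal E(\mathcal V,G)=\sum_{\eta\in\mathcal V}\frac{\pi(\eta)}{\pi(\theta)}\int P_{\eta,\xi'}(G)\,d\nu(\xi').$$
The following is the testing argument of Ghosal, Ghosh and van der Vaart (2000).

**Lemma B.3.** *Suppose $\mathrm{KL}(P\,\|\,P_{\theta,\xi'})\le C$ for $\xi'\in\mathcal N$. Suppose also that for each $\epsilon>0$ there are events $G$ with $\limsup P(G^c)\le\epsilon$ and $\mathcal E(\mathcal V,G)=o(\nu(\mathcal N))$. Then $\mathcal V$ is negligible.*

*Proof.* The positive part of $\log(P/P_{\theta,\xi'})$ has mean at most $C+1$ on $\mathcal N$. So its average under $\nu(\cdot\mid\mathcal N)$ exceeds $M$ with probability at most $(C+1)/M$. Otherwise, by Jensen's inequality, the denominator of the posterior is at least $e^{-M}\pi(\theta)\nu(\mathcal N)P(X^n)$. Hence
$$P\Pi(\mathcal V\mid X^n)\le\frac{C+1}M+P(G^c)+e^M\frac{\mathcal E(\mathcal V,G)}{\nu(\mathcal N)}.\qquad∎$$

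## Appendix C. Proofs

### C.1. Proof of Theorem 4.1

Put $\Lambda=n\psi(\kappa)$ and $\varepsilon=\Lambda+I$. Let $W_A=e^{L(A)}\pi(\theta^A)/\pi(\theta)$ be the posterior odds of $\theta^A$ against $\theta$. In proving (2) we have $p,q\le1-1/K$, so $h\le\log K$ and $h\asymp(\sqrt p-\sqrt q)^2$.

**Lower bound.** Let $Z_i=1\wedge W_{\{i\}}$ for $i\in T$. By (8) and Lemma D.1, $\sum PZ_i\ge c\Lambda$. The posterior mass of the wrong assignments is at least
$$\tfrac12\Big(1\wedge\sum Z_i\Big)\ge\tfrac12\Big(1-\prod(1-Z_i)\Big).$$
So (6) gives $R_n\ge c(1\wedge\Lambda)$.

If an isolated edge joins $i\in S$ to $j\in T$, then $W_{\{i,j\}}=1$, and $\theta$ has posterior mass at most $1/2$. Two distinct isolated edges cannot share a vertex. For two disjoint pairs, the joint probability of being isolated edges is at most $K^4$ times the product of the probabilities. The second moment method gives
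$$P(\text{some isolated edge joins the classes})\ge I/(1+K^4I).\tag{9}$$
This proves the lower bound.

**Upper bound.** By Lemma B.1,
$$\Lambda\ge\tfrac12n\kappa e^{-2H}\ge\tfrac12e^{-2H}.\tag{10}$$
We may assume that $\varepsilon$ is below a small constant, so $H$ and $n$ are large. We have $R_n\le\sum_{1\le k\le n/2}r_k$, where $r_k=\sum_{|A|=k}P\Pi(\theta^A\mid X^n)$.

*Step 1: large sets.* Since $\Pi(\theta^A\mid X^n)\le W_A^{1/2}$, Lemma D.1 gives
$$r_k\le(Cn/k)^{3k/2}\rho^{k(n-k)}.\tag{11}$$
For $k>k_0=8\vee(n/H)$ this is at most $e^{-Hk/4}$. These terms sum to at most $Ce^{-2H}\le C\Lambda$.

*Step 2: factorisation over clusters.* Let $k\le k_0$, so $hk\le C$ and $k\le n/4$. Put $\kappa_k=1$ for type I and $\kappa_k=(m+k)/n$ for type II. Then $t=\kappa_k/\kappa\in[1,k]$. For $|A|=k$, define
$$U_i=\kappa_k^{\sigma_i}e^{L_i(A^c)}\quad(i\in A),\qquad U_J=\prod_{i\in J}U_i.$$
The $U_i$ are independent of each other and of the edges inside $A$.

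Let $x=p\wedge q$ and $y=p\vee q$. Call the model *lopsided* if $x\le y/(16K^2)$; in that case $y\asymp h$. The *clusters* of $A$ are the components of the induced subgraph in the lopsided case, and the single vertices otherwise. Let $B$ be the union of the clusters $J$ with $U_J>1$. By Lemma D.1,
$$\Pi(\theta^A\mid X^n)\le\frac{W_A}{W_B}\le C^k\exp\Big(-\sum_{i\in B}L_i(A\setminus B)\Big)\prod_J(1\wedge U_J).$$
In the lopsided case no edge joins $B$ to $A\setminus B$, and a non-edge has $|Y_{ij}|\le Ch$. So the exponential is at most $e^{Chk^2}\le C^k$. In the other case $Pe^{-Y_{ij}}\le1+Ch$, and the same bound holds in expectation given the $U_i$.

For a set $J$ let $\zeta(J)=\max_{A\supset J,\,|A|=k}P(1\wedge U_J)$. Put
$$c_l=\sum_{|J|=l}P(J\text{ is connected})\,\zeta(J),$$
except that $c_l=0$ if $l>k$, or if $l\ge2$ and the model is not lopsided. Summing over families of disjoint clusters gives, for every $z>0$,
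$$r_k\le C_0^kz^{-k}\Big\{\exp\Big(\sum_lc_lz^l\Big)-1\Big\}.\tag{12}$$

We have $P(1\wedge U_i)=\psi'(\kappa_k)$ on $T$ and $P(1\wedge U_i)=\psi'(\kappa_k)/\kappa_k$ on $S$, with $k$ coordinates deleted. Since $m\le n\kappa_k$ and $\psi(t\kappa)\le t\psi(\kappa)$, (8) gives $c_1\le Ct\Lambda$.

For $l\ge2$, Cayley's formula bounds the probability of being connected by $l^{l-2}(Ch)^{l-1}$. Also $1\wedge U_J\le U_J^{1/2}$ gives $\zeta(J)\le\prod_{i\in J}(C\kappa_k^{\sigma_i/2}e^{-H})$. As $\sum_i\kappa_k^{\sigma_i/2}\le2n\sqrt{\kappa_k}$ and $\kappa_k\le1$,
$$c_l\le n\kappa_k\,C^lH^{l-1}e^{-lH}.\tag{13}$$

*Step 3: if $t\le3$, then $c_2\le C\varepsilon$.* Only the lopsided case needs proof.

Suppose first that $nx\ge e^{-ny/8}$. By (13) it suffices to show $\Lambda\ge cn\kappa He^{-2H}$. We apply (7) to events defined by $Z$, the sum of the first $N=n-m$ coordinates.

* If $Ns\le8$, take $E=\{Z=1\}$. Then $Q(E)^2\ge cN^2xy$, and $F_0(E)+F_1(E)\le Nx+Nye^{-(N-1)y}\le CNx$.
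* If $Ns>8$, take $E=\{|Z-Ns|\le Ns/2\}$. Since $4x\le s\le y/4$ and $s^2\ge xy$, Chebyshev's inequality gives $Q(E)\ge\frac12$ and $F_0(E)+F_1(E)\le20/(Ny)$.

In both cases the claim follows from $Ny\asymp H$.

Now suppose $nx<e^{-ny/8}$. Then $ns\le C/H$, so the zero vector has $Q(0)\ge c$. Equivalently, $e^{-2H}\asymp\{(1-p)(1-q)\}^n$. The between-class pairs contribute at most $Cm(n-m)qe^{-2H}\le CI$ to $c_2$. The within-class pairs contribute at most $Cn^2p\kappa e^{-2H}$, which is at most $C\Lambda$ if $p=x$, by (10).

If $p=y$, then (7) with $E=\{0\}$ gives
$$\Lambda\ge\frac{cn\kappa e^{-2H}}{e^{-np/2}+\kappa e^{-mp}}.$$
The denominator is at most $C/(np)$ for type II, and also when $m\ge n/4$. This settles those cases.

There remains type I with $p=y$ and $m<n/4$. For a within-class pair $\{i,j\}$, split $P(1\wedge U_iU_j)$ according to whether there is an edge from $\{i,j\}$ to $A^c$. The outcome without such edges contributes the smaller of its probabilities under $\theta$ and $\theta^A$. This is at most $(1-p)^{2(n-m-k)}\le Ce^{-2H}e^{-np/2}$. By the square-root bound, the other outcomes contribute at most $2ns\rho^{2(n-k)}$. Both terms are at most $Ce^{-2H}/H$, so these pairs contribute at most $Cn^2pe^{-2H}/H\le C\Lambda$.

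*Step 4: summation.* If $t\le3$, take $z=2C_0$ in (12). For $l\ge3$, (10) and (13) give $c_l\le\Lambda C^lH^{l-1}e^{-(l-2)H}$. Hence $\sum c_lz^l\le C\varepsilon$ and $r_k\le C2^{-k}\varepsilon$.

If $t>3$, the prior is of type II, $k\ge4$ and $n\kappa_k\le2k$. Then $c_1\le Ck\Lambda$, and $c_l\le k(C_1He^{-H})^l$ for $l\ge2$. Taking $1/z=\Lambda+2C_1He^{-H}$ gives $r_k\le\{C(\Lambda+He^{-H})\}^k$. By (10), the sum over $k\ge4$ is at most $C\Lambda$. This proves (2).

**Proof of (3).** If $|p-q|\le\frac12$, use (2), together with $\Lambda\le n\sqrt\kappa\rho^n$ and
$$I\le Cm\,nq(1-q)^{n/2}\rho^n\le Cm\rho^n.$$
Otherwise $\rho\le\sqrt3/2$. The square-root bound gives $r_1\le Cn\sqrt\kappa\rho^{n-1}$. For $2\le k\le n/2$ we have $k(n-k)\ge n-1+kn/8$. So (11) gives $r_k\le\rho^{n-1}(Cn^{3/2}\rho^{n/8})^k$, and these terms sum to at most $C\rho^{n-1}$. ∎

### C.2. Proof of Theorem 4.2

Along subsequences with $|p-q|>\frac12$ all three statements hold, since $\rho\le\sqrt3/2$. So assume $|p-q|\le\frac12$, whence $p,q\le\frac34$. By Theorem 4.1, statement 2 implies 3, which implies 1.

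Assume statement 1, and let $\Pi_m$ be the posterior for the uniform prior on $\Theta_{n,m}$. By symmetry, with $\mathbb E$ denoting prior predictive expectation,
$$P\Pi_m(\theta\mid X^n)=\mathbb E\sum_\eta\Pi_m(\eta\mid X^n)^2\ge\Big(\mathbb E\max_\eta\Pi_m(\eta\mid X^n)\Big)^2\to1.$$
The limit holds because the last expectation is the optimal average success probability. Hence
$$\max_{i\in S,\,j\in T}L(\{i,j\})\to-\infty\quad\text{in probability}.\tag{14}$$
By (9), $I\to0$.

Suppose that $\Lambda^*\ge\epsilon\in(0,1)$ along a subsequence. Then $H\le C\log n$ by Lemma B.1. Let $F_0',F_1'$ be obtained by deleting one coordinate of each kind, and put $\ell'=\log(F_1'/F_0')$. For $i\in S$ and $j\in T$, the variable $L_j-Y_{ij}$ is distributed as $\ell'$ under $F_0'$, and $L_i-Y_{ij}$ as $-\ell'$ under $F_1'$. Their sum is $L(\{i,j\})$.

Let $x$ be the largest number with $F_0'(\ell'\ge x)\ge\epsilon/(2n)$. By (8),
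$$F_0'(\ell'>x)+\frac{m+1}nF_1'(\ell'\le x)\ge\frac\epsilon n,$$
and therefore $F_1'(\ell'\le x)\ge\epsilon/(2m+2)$.

Suppose $S=\{i\}$. By (6), with probability at least $c$ some $j\in T$ has $L_j-Y_{ij}\ge x$. The first such $j$ is independent of the edges at $i$. So $L(\{i,j\})\ge0$ with probability bounded below, contradicting (14).

Now let $m\ge2$. Call a vertex $i$ *weak* if $L_i\ge\sigma_ix-\log4$. A given pair is a non-edge with probability at least $\frac14$, and then $|Y_{ij}|\le\log4$. So a vertex is weak with probability at least $c/n$ in $T$ and at least $c/m$ in $S$.

Split $S$ into two and $T$ into three nearly equal parts. By (6) and Harris's inequality for the variables $Y_{ij}$, with probability at least $c$ all five parts contain a weak vertex. A weak pair $i\in S$, $j\in T$ with $Y_{ij}\le\log4$ has $L(\{i,j\})\ge-4\log4$.

If $p\le2q$, every between-class pair has $Y_{ij}\le\log 4$. If $p>2q$, then $q\le Ch\le C\log n/n$. The probability that some two vertices of $S$ have three common neighbours in $T$ is then at most $n^5q^6\to0$. Outside this event, some weak pair is a non-edge. Either way (14) fails. ∎

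### C.3. Proof of Theorem 4.4

By Theorem 4.2, it remains to prove $R_n\to0$ when $m=0$ or $\Lambda^*\to0$. If $m=0$, set $q=p$. We pass to subsequences whenever we distinguish cases, and take $n$ large. Put
$$\delta_p=\frac{\sqrt{p(1-p)}}n,\qquad\delta_q=\sqrt{\frac{q(1-q)}{mn}},\qquad\mathcal N=\{\xi':|p'-p|\le\delta_p,\ |q'-q|\le\delta_q\},$$
with no restriction on $q'$ if $m=0$. By (4), $\mathcal N$ satisfies the hypothesis of Lemma B.3, and $\nu(\mathcal N)\ge cn^{-3}$.

**Step 1: the class size.** Let $\mu(\eta)$ be the size of the smaller class of $\eta$. The posterior of $(\mu,\xi')$ is that of the *marginal model*, in which $P_{\eta,\xi'}$ is averaged over $\eta\in\Theta_{n,\mu}$. It is permutation invariant, so its law is unchanged if $P$ is averaged likewise. By convexity of the Kullback–Leibler divergence, Lemma B.3 applies to the marginal model with the same $\mathcal N$. Taking $G$ to be the whole space shows that $\{\mu>m+5\log n\}$ is negligible, because $2^{-5\log n}=o(n^{-3})$.

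Write each remaining $\eta\ne\theta$ as $\theta^A$ with $a\le|T|/2$. Its classes have sizes $m'=m+a-b$ and $n-m'\ge n/4$. So $m'\le3\mu$, and
$$k\le m+m'\le4m+15\log n.$$
Call $A$ *admissible* as long as $\theta^A$ has not been discarded. Let $\Omega_{a,b}$ be the sum of $\pi(\theta^A)/\pi(\theta)$ over admissible $A$ with given $a,b$. The identity $\binom nm\binom{n-m}a\binom mb=\binom n{m'}\binom{m'}a\binom{n-m'}b$ gives
$$\Omega_{a,b}\le2^{1+m-\mu}\binom{m+a}a\binom nb.\tag{15}$$
Here $m-\mu\le k$ always, and $m-\mu=b-a$ if $m=o(n)$. Using $\sum_a\binom{m+a}az^a=(1-z)^{-m-1}$ for the second bound, we obtain
$$\sum_{a+b=k}\Omega_{a,b}\le(Cn/k)^k,\qquad\sum_a\Omega_{a,b}\le4^{m+1}\frac{n^b}{b!}\quad\text{if }m=o(n).\tag{16}$$

**Step 2: strong signals.** Suppose $D/\log n\to\infty$. Let $G$ be the intersection of the events $G_A$ of Lemma B.2 over admissible $A$.

If $m>\log n$, then $k\le19m$. Both $P(G^c)$ and $\mathcal E$ are at most $\sum_k(Cn)^ke^{-cDk}=o(n^{-3})$.

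If $m\le\log n$, then $k\le19\log n$. By (5), with high probability the edge frequency from every vertex to $T$ is within $d$-distance $C\sqrt{\log n/n}$ of its mean. Removing $A$ from $T$ changes these frequencies by $O(\log n/n)$, hence by $O(\sqrt{\log n/n})$ in $d$. The frequencies defining $G_A$ are averages of the resulting ones, so $P(G)\to1$. By (16),
$$\mathcal E\le\sum_{k\le m}(Cn)^ke^{-cDk}+(Cn)^me^{-cDm}=o(n^{-3}).$$

In both cases Lemma B.3 gives $R_n\to0$. From now on $D=O(\log n)$. By (4), this implies $p\asymp q$, $\ p,q\le\frac34$, and $|p-q|\le C\sqrt{p\log n/n}$.

**Step 3: very small classes, and part (ii).** Let $m\le\log n$. Let $G^*$ be the event that all degrees are within $C\sqrt{np\log n}$ of $np$ and the number of edges is within $Mn\sqrt p$ of $\binom n2p$. It is permutation invariant. By the Bernstein and Chebyshev inequalities, it fails with probability at most $C/M^2+o(1)$.

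Let $\mu(\eta)\le6\log n$. On $G^*$, the number of edges inside the larger class of $\eta$ lies in a fixed interval of length $O(Mn\sqrt p)$. Under $P_{\eta,\xi'}$ this number is binomial$(N,p')$ with $N\asymp n^2$, and each binomial mass integrates over $p'$ to $1/(N+1)$. Integrating first over $q'$, we find for $0<z\le1$ that
$$\int_{|p'-q'|\le z}P_{\eta,\xi'}(G^*)\,d\nu\le\frac{CM\delta_p}{\log(e/z)}.\tag{17}$$

Now let $m=0$ and $z=n^{-1/4}$. If $\eta\ne\theta$ and $|p'-q'|>z$, the expected degrees in the two classes of $\eta$ differ by at least $n^{3/4}/2$. So Hoeffding's inequality gives $P_{\eta,\xi'}(G^*)\le Ce^{-c\sqrt n}$. Since $\pi(\theta)\ge\frac12$ and $\nu(\mathcal N)\ge c\delta_p$, Lemma B.3 proves (ii).

**Step 4: further reductions.** From here on $m\ge1$ and $\Lambda^*\to0$. Let $\lambda$ be the log odds ratio of $p$ and $q$. Since $p\asymp q$,
$$|Y_{ij}|\le C,\qquad|PY_{ij}|\le Ch,\qquad Y_{ij}-PY_{ij}=\pm\lambda(X_{ij}-PX_{ij}),$$
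and $\lambda^2p\asymp(p-q)^2/p\asymp h$. With $\ell=\log(F_1/F_0)$, Markov's inequality gives
$$\Lambda^*\ge F_1(\ell\le\log n)\ge1-(CH+1)/\log n.$$
Hence $H\asymp D\asymp\log n$ and $|p-q|\asymp\sqrt{p\log n/n}$. Consequently
$$\nu(\mathcal N)\asymp\delta_p\delta_q\,g(|p-q|)\ge\frac{c\,\delta_p}{\sqrt m\,(\log n)^{5/2}}.\tag{18}$$

Put $u=n^2d(p,p')^2$ and $v=mn\,d(q,q')^2$. For each fixed $c>0$,
$$\int e^{-cu}d\nu\le C\delta_p,\qquad\int e^{-c(u+v)}d\nu\le C\nu(\mathcal N).\tag{19}$$
Indeed, substituting $\sqrt{p'}$ and $\sqrt{q'}$ shows that $\int e^{-cu}dp'\le C\delta_p$ and $\int e^{-cv}dq'\le C\delta_q$. The first bound follows because $p'$ has a bounded marginal density. For the second, use $g(|p'-q'|)\le Cg(|p-q|)$ where $|p'-q'|\ge|p-q|/2$. Elsewhere $u+v\ge c'm\log n$, so that region contributes at most $Cn^{-c''m}\delta_p=o(\nu(\mathcal N))$.

If $m\le\log n$, apply Lemma B.3 to the marginal model with the event $G^*$. By (17) with $z=1$, and (18), the set $\{\mu>m+5\log\log n\}$ is negligible.

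Call $m$ *small* if $m\le(\log n)^{1/3}$. Admissible sets now satisfy
$$a\le m+5\log\log n\ \text{ if }m\text{ is small},\qquad k\le19m\ \text{ otherwise}.\tag{20}$$

Finally, fix $\gamma\in(0,1)$ so small that the error bounds of Lemma B.2 are at most $4n^{-2\gamma k}$ when $k\le19m$. For $k>n^{1-\gamma}$, both $\binom nk$ and $\sum_{a+b=k}\Omega_{a,b}$ are at most $(Cn^\gamma)^k$. So Lemma B.3 discards these sets, and we may assume $k\le n^{1-\gamma}$.

**Step 5: a good event.** We define $G$ by three conditions.

*(G1) For all $B$ with $|B|\le n^{1-\gamma/3}$, we have $\sum_{i\in B}|L_i(B)|\le C_2|B|$.*

Let $t=c\log n$ with $c$ small. For $|z|\le2t$ we have $Pe^{zY_{ij}}\le1+Cht^2e^{Ct}\le1+n^{\gamma/3-1}$. So for every choice of signs, $P\exp\big(t\sum_{i\in B}\pm L_i(B)\big)\le e^{|B|}$. With $C_2=2/c$, (G1) fails with probability at most $\sum_{l\ge1}(2en)^le^{-tC_2l}\to0$.

Next let $\omega=(\log n)^{6+10C_2}$ if $m$ is small, and $\omega=1$ otherwise. Put
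$$\tilde\kappa=\frac m{n\omega},\qquad\varepsilon=n\omega\,\psi(\tilde\kappa)=mF_1\big(1\wedge e^{-\ell}/\tilde\kappa\big).$$
We claim that $\varepsilon\to0$. If $\omega=1$, then $\varepsilon\le\Lambda^*$. For small $m$, split the range of $\ell$ at $\log(n/m)$ and $\log(n\omega^2/m)$. Under $F_1$, $\ell$ is a sum of bounded independent variables with total variance of order $\log n$. Applying the Berry–Esseen inequality to the middle range gives
$$\varepsilon\le\Lambda^*+Cm\frac{\log\omega}{\sqrt{\log n}}+\frac m\omega\to0.$$

*(G2) For all $i$, we have $\tilde\kappa^{\sigma_i}e^{L_i}\le1$.*

By (8), this fails with probability at most $\sum_iP(1\wedge\tilde\kappa^{\sigma_i}e^{L_i})\le C\varepsilon$.

Let $\hat p_A$ and $\hat q_A$ be the edge frequencies among the within-class and between-class pairs that avoid $A$.

*(G3) For all admissible $A$, we have $n^2d(\hat p_A,p)^2\le C(k\wedge m)$. If $b\le m/2$, then also $mn\,d(\hat q_A,q)^2\le C(k\wedge m)$.*

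To verify this, let $\bar e(B)$ and $\bar e(B,B')$ denote centred edge counts inside a set and between two sets. Let $\bar e_i$ be the centred number of edges from $i$ to the other class. By the Markov and Bernstein inequalities, outside an event of probability $C/M+o(1)$,
$$\bar e(S,T)^2+\sum_i\bar e_i^2\le Mmnq,\qquad(\bar e(S)+\bar e(T))^2\le Mn^2p,$$
and all centred within-class degrees are $O(\sqrt{np\log n})$. Let $B\subset S$ and $B'\subset T$ have total size $l\le n^{1-\gamma/3}$. Applying (G1) to $B$, $B'$ and $B\cup B'$ gives
$$|\bar e(B)|+|\bar e(B')|+|\bar e(B,B')|\le Cl/|\lambda|\le Cl\sqrt{np/\log n}.$$

So the centred count of within-class edges meeting $A$ is $O(k\sqrt{np\log n})$. This gives $n^2d(\hat p_A,p)^2\le C(M+k^2\log n/n)$.

The centred count of between-class edges meeting $A$ equals
$$\sum_{i\in A}\bar e_i-\bar e(A\cap S,A\cap T)=\sum_{i\in A\cap S}\bar e_i+\bar e(S\setminus A,A\cap T).$$
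Apply Cauchy–Schwarz to the first form if $m$ is not small, and to the second if it is. For $b\le m/2$ this bounds $mn\,d(\hat q_A,q)^2$ by
$$C\Big(Mk+\frac{k^2}{m\log n}\Big)\qquad\text{or}\qquad C\Big(M(1+b)+\frac{(m+a)^2}{m\log n}\Big),$$
respectively. By (20) and $k\le n^{1-\gamma}$, (G3) follows with a constant depending on $M$.

Thus $\limsup P(G^c)\le C/M$. Fix $M$ and let constants depend on it. By Lemma B.3, it remains to prove that
$$\int\Sigma(\xi')\,d\nu(\xi')=o(\nu(\mathcal N)),\qquad\Sigma(\xi')=\sum_{A\text{ admissible}}\frac{\pi(\theta^A)}{\pi(\theta)}P_{\theta^A,\xi'}(G).\tag{21}$$

Pairs avoiding $A$ have the same status under $\theta$ and $\theta^A$. By (5) and the triangle inequality, the requirements of (G3) for a given $A$ have $P_{\theta^A,\xi'}$-probability at most
$$C^{k\wedge m}\exp\big(-c_3u-c_3v\,1\{b\le m/2\}\big).\tag{22}$$
These requirements are independent of the pairs that meet $A$. Let $M_1$ be a large constant.

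**Step 6: terms with $b\le m/2$ and $u+v\le M_1m$.** For $i\in A$, put $f_i=1\wedge\tilde\kappa^{-\sigma_i}e^{-L_i(A^c)}$. These variables are independent. By (G1) and (G2), $\prod_{i\in A}f_i\ge e^{-C_2k}$ on $G$. By (8),
$$P_{\theta^A,\xi}f_i\le\frac{C\varepsilon}m\quad(i\in A\cap T),\qquad P_{\theta^A,\xi}f_i\le\frac{C\varepsilon}{n\omega}\quad(i\in A\cap S).$$

We replace $\xi$ by $\xi'$ using Lemma D.2. By (4), we can take $\tau=O((\log n)^{-1/2})$. For $i\in A\cap T$,
$$V\le C\{n\,d(q,q')^2+m\,d(p,p')^2\}\le C(u+v)/m,$$
and for $i\in A\cap S$, similarly, $V\le C(u+v)/n$. So $P_{\theta^A,\xi'}f_i$ is at most $z/m$ or $z/n$, respectively, where $z=\varepsilon_1(1+u+v)$ and $\varepsilon_1\to0$ for fixed $M_1$. In particular $z/m\to0$ uniformly.

By (15) and (22), these terms contribute to $\Sigma$ at most
$$2e^{-c_3(u+v)}\big\{(1-Cz/m)^{-m-1}e^{Cz}-1\big\}\le C'ze^{C'z-c_3(u+v)}\le C''\varepsilon_1e^{-c_3(u+v)/2}.$$
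By (19), their integral is $o(\nu(\mathcal N))$.

**Step 7: the remaining terms.** The constants in this step do not depend on $M_1$.

If $m>n^{1-\gamma/2}$, then always $b\le m/2$. Since $k\le n^{1-\gamma}$, (16) and (22) give $\Sigma\le e^me^{-c_3(u+v)}$.

Now let $m\le n^{1-\gamma/2}$. For $i\in A\cap S$, put $\tilde f_i=1\wedge\tilde\kappa e^{-L_i(T\setminus A)}$. Apply (G1) to $S\cup A$, and use (G2), (20) and the choice of $\omega$. On $G$ this gives
$$\prod_{i\in A\cap S}\tilde f_i\ge C^{-m}\omega^{-b/2}.$$
Indeed, the product is empty if $b=0$, and otherwise it is at least $e^{-C_2(m+a)}\ge C^{-m}\omega^{-1/2}$.

Under $P_{\theta^A,\xi'}$ the $\tilde f_i$ are independent, and their law involves $p'$ but not $q'$. At $p'=p$ their mean is at most $C\varepsilon/(n\omega)$, by (8). Put $\varepsilon_2=\varepsilon+\omega n^{-\gamma/8}\to0$. If $u\le n^{1-\gamma/4}$, Lemma D.2 with $\tau\le Cn^{-\gamma/8}$ and $V\le Cu/n$ gives
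$$nP_{\theta^A,\xi'}\tilde f_i\le C\varepsilon_2(1+u)/\omega.$$
Using $x^b/b!\le e^x$, we get
$$\frac{n^b}{b!}\prod_{i\in A\cap S}P_{\theta^A,\xi'}\tilde f_i\le C^{m}(\varepsilon_2/\omega)^be^{c_3u/2}.$$
This also holds for $u>n^{1-\gamma/4}$, because then $(n\omega/\varepsilon_2)^b\le n^{2m}\le e^{c_3u/2}$. By (16) and (22), the terms of $\Sigma$ with a given $b$ therefore sum to at most
$$C^m(\varepsilon_2/\sqrt\omega)^b\exp\big(-c_3u/2-c_3v\,1\{b\le m/2\}\big).\tag{23}$$

So in both ranges of $m$, the terms with $b\le m/2$ sum to at most $C^me^{-c_3(u+v)/2}$. By (19), their integral over $\{u+v>M_1m\}$ is at most $(Ce^{-c_3M_1/4})^m\nu(\mathcal N)$.

By (18), (19) and (23), the terms with $b>m/2$ have integral at most
$$(C\varepsilon_2)^{m/2}\,\omega^{-1/2}(\log n)^{5/2}\,\nu(\mathcal N).$$
This is $o(\nu(\mathcal N))$, since either $\omega^{1/2}\ge(\log n)^3$ or $m>(\log n)^{1/3}$.

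Letting $n\to\infty$ and then $M_1\to\infty$ proves (21), and with it the theorem. ∎

## Appendix D. Auxiliary results

**Lemma D.1.** *Let the prior be of type I or II. Let $1\le k\le n/2$, $|j|\le k$ and $0\le m+j\le n$. Then $w(m+j)/w(m)\le(Cn/k)^k$. If $k\le n/4$, then, with $\kappa_k$ as in Appendix C.1,*
$$C^{-k}\kappa_k^j\le w(m+j)/w(m)\le C^k\kappa_k^j.$$

*Proof.* This is immediate for type I and for $j=0$. For type II, the ratio is within a factor $K^k$ of $\binom nm/\binom n{m+j}$. Every $m$-set is the symmetric difference of an $(m+j)$-set and a $|j|$-set. So this quotient is at most $\binom n{|j|}\le(en/k)^k$.

For $k\le n/4$, the quotient (or its inverse, if $j<0$) is a product of $|j|$ fractions with denominators in $[n/4,n]$. The numerators are consecutive positive integers, the largest of which is some $x\in[m\vee|j|,\,m+k]$. Their product lies between $(x/e)^{|j|}$ and $(m+k)^{|j|}$. Finally, $\{(m+k)/x\}^{|j|}\le(1+k/x)^x\le e^k$. ∎

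**Lemma D.2.** *Let $F,F'$ be product laws whose coordinatewise likelihood ratios $\Gamma_e$ lie in $[1-\tau,1+\tau]$, with $\tau\le1$. Suppose $V=\sum_eF(\Gamma_e-1)^2\le V_0$. Then for $0\le f\le1$,*
$$F'f\le2Ff+C\,V\{\tau+(Ff)^{1/4}\},$$
*where $C$ depends only on $V_0$.*

*Proof.* Let $\Gamma=\prod_e\Gamma_e$. Expanding each factor shows that
$$F\Gamma^j=1+\binom j2V+O(\tau V+V^2),\qquad 0\le j\le4.$$
The fourth difference in $j$ of the main term vanishes, so $F(\Gamma-1)^4\le CV(\tau+V)$. Now
$$F'f\le2Ff+F\big(f\,\Gamma\,1\{\Gamma>2\}\big).$$
The last term is at most $2F(\Gamma-1)^4$. By Cauchy–Schwarz it is also at most $e^{V/2}(Ff)^{1/2}$. Use the first bound if $V\le(Ff)^{1/4}$, and the second otherwise. ∎
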